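# Sufficiency of mean-field statistics for large Hawkes point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast estimators for a $d$-dimensional Hawkes process keep a few arrays of empirical moments and discard the event times. We determine how much information this costs. For dense subcritical networks with an exponential kernel, the moments of order at most $m$ lose at most $Cd^{3-m}$ nats about the $d^2+d$ parameters. The bound holds for every prior and every observation time $T\ge Kd^2$. Hence the third-order statistics of the mean-field method lose a bounded amount of information in total, and fourth-order statistics are asymptotically sufficient. For long records, a matching lower bound holds for every finite-precision list of at most $cd^{m+1}$ polynomial statistics of bounded degree. In particular, the least-squares statistics lose order $d$ nats, and order $d^4$ such statistics are necessary and sufficient for the loss to vanish.

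## 1 Introduction

Hawkes processes [1] model networks in which each event raises the rate of later ones. They are routinely fitted to spike trains, order books and online activity. Their likelihood is explicit [2], but every evaluation requires a pass through the whole record, which is costly when a large network is observed for a long time.

The fast alternatives compute some empirical moments once and then discard the events. The contrast function method [3] and the Wiener–Hopf method [4] keep moments of order two. The mean-field method of Bacry, Gaïffas, Mastromatteo and Muzy [5] keeps moments of order three, as does cumulant matching [6]. It is argued in [5] that the mean-field estimator is as accurate as maximum likelihood up to a time $T^\star$, beyond which its bias dominates. That paper also proposes to combine the approximation with priors, and leaves open its relation to the contrast function.

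Behind these issues lies a question about the statistics themselves: how much of the information in the record survives in its moments? Second-order moments identify the process [4], but this says nothing about precision. Efficiency theory is available in fixed dimension [2, 7], and the rates known for large networks concern particular estimation tasks [3, 8, 9]. The closest idea outside [5] is that of polynomial approximate sufficient statistics for generalized linear models [10, 11], where accuracy is gained by raising the degree. We know of no earlier result giving the information loss at a fixed degree, uniformly in the dimension, the length of the record and the prior.

We show that, for dense networks, the loss at order $m$ is $d^{3-m}$ up to constants. It is of order $d$ for the contrast function statistics, of order one for the mean-field statistics, and of order $1/d$ at the next level. There is no upper limit on the observation time. We also show that this hierarchy is optimal: to lose less than order $m$ does, by more than a constant factor, a list of polynomial statistics must be about as large as that of order $m+1$.

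The upper bound uses localization by a preliminary estimator and sample splitting, ideas that come from Le Cam's theory [12, 13]. Its main new ingredient is an exponential estimate for the remainder of the mean-field expansion. The lower bound rests on a discrete curl, which reduces the problem to a dimension count.

Sec. 2 defines the model and its statistics. Sec. 3 states and proves the upper bound. Sec. 4 states the lower bound and compares the methods. Sec. 5 discusses what remains open. The technical proofs are in the appendices.

## 2 The Hawkes process

### 2.1 Definition

We use the exponential kernel of the benchmarks in [5], with its decay time as the unit. The counting processes $N^1,\dots,N^d$ have intensities

$$\lambda^i_t=\mu_i+\sum_j\alpha_{ij}X^j_{t-},\qquad X^j_t=\int_{s\le t}e^{-(t-s)}\,dN^j_s .$$

Fix $0<\mu_-<\mu_+$, $A>0$ and $0<\rho<1$. The unknown parameter $\theta=(\mu,\alpha)$ ranges over the set $\Theta_d$ defined by a **Density Condition** and a **Stability Condition**:

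$$\textbf{(DC):}\quad \mu_-\le\mu_i\le\mu_+,\quad 0\le\alpha_{ij}\le A/d,\qquad\qquad \textbf{(SC):}\quad \sum_j\alpha_{ij}\le\rho .$$

No structure is imposed on $\alpha$, and $\rho$ may be close to one. The block networks of [5] are examples.

The process starts empty at time $-t_0=-K\log d$, where $K$ is a large constant, and is observed until time $T$. We write $N$ for the whole record and $N_{\rm in}$ for its initial transient on $[-t_0,0]$.

### 2.2 Notations

- $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm, $|\cdot|_1$ is the $\ell^1$ norm, and $\|\cdot\|_k$ is the $L^k$ norm of a random variable.
- The positive constants $c,C$ do not depend on $d$, $T$, $\theta$ or the prior. They may depend on $m,A,\rho,\mu_\pm$ and on the order of a moment. Throughout, $d$ is large enough.
- $O_\bullet(a)$ denotes a random quantity whose $L^k$ norm is at most $C_ka$ for every $k$.
- $dM^i=dN^i-\lambda^i dt$, and $\Delta_if(x)=f(x+e_i)-f(x)$. Integrands against $dN$ or $dM$ are evaluated at $X_{t-}$.
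- $\Lambda=(\mathbb I-\alpha)^{-1}\mu$ is the vector of stationary rates. Its entries lie in $[\mu_-,\mu_+/(1-\rho)]$.
- The distance $r$ between parameters is defined by $r(\theta,\theta')^2=d\,|\Lambda-\Lambda'|^2+|\alpha-\alpha'|^2$.

### 2.3 The likelihood and the moment statistics

An interval $I$ contributes

$$\ell_\theta(I)=\sum_i\int_I\big(\log\lambda^i\,dN^i-\lambda^i\,dt\big)$$

to the log-likelihood. Its *statistics of order $m$* are the $O(d^m)$ numbers

$$S_m(I)=\Big(\int_IX^{\otimes k}dt,\ \ k\le m;\qquad \int_IX^{\otimes k}dN^i,\ \ 0\le k\le m-1,\ i\le d\Big).$$

Split $[0,T]$ into four equal intervals $I_1,\dots,I_4$. The *summary* associated with a statistic $S$ at precision $\eta\ge0$ is

$$\widehat S=\big(N_{\rm in},\ S(I_1)+\eta\sqrt T\xi_1,\ \dots,\ S(I_4)+\eta\sqrt T\xi_4\big).\tag{1}$$

The coordinates of the $\xi_k$ are independent and uniform on $[-1,1]$. This noise models finite precision, and $\eta=0$ gives the exact statistics. The transient contains only $O(d\log d)$ events on average.

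These are the statistics of [5]. For a monomial $f$ of degree $k$ and $I=(s,t]$,

$$k\int_If(X)\,dt'=\sum_i\int_I\Delta_if\,dN^i-f(X_t)+f(X_s).$$

The states at the endpoints are determined by $X_0$, the counts and $\int X\,dt'$. So at $\eta=0$, and given the counts:

- $S_2$ is equivalent to the arrays $(h,k,J')$ of the contrast function;
- $S_3$ is equivalent to the mean-field arrays $(h,k,J)$;
- $S_4$ adds the array $Q$ of [5, Appendix D].

## 3 Inference from the mean-field statistics

### 3.1 A Bayesian measure of the loss

Given a prior $\pi$, we compare the posterior based on the record with the posterior based on the summary. We take the worst case over all priors on $\Theta_d$:

$$\mathrm{Loss}(S)=\sup_\pi\ \mathbb E\,\mathrm{KL}\big(\mathbb P(\theta\in\cdot\mid N)\,\big\|\,\mathbb P(\theta\in\cdot\mid\widehat S)\big).$$

The expectation is the conditional mutual information between $\theta$ and $N$ given $\widehat S$. It is a total over all the parameters, with no normalization by $d$ or $T$.

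**Theorem 1.** *For every $m\ge2$ there are constants $K,C$ such that, for all large $d$, all $T\ge Kd^2$ and all $0\le\eta\le d^{-m}$,*

$$\mathrm{Loss}(S_m)\le C\,d^{\,3-m}.$$

**Corollary.** *Under the same conditions with $m=4$, consider any prior and any decision problem with costs in $[0,1]$. Replacing the record by $\widehat S_4$ increases the Bayes risk by at most $Cd^{-1/2}$.*

*Proof.* Draw a record $N'$ from the conditional law of $N$ given $\widehat S_4$, and apply the Bayes rule to it. By Pinsker's inequality, the laws of $(\theta,N')$ and $(\theta,N)$ are within $(\mathrm{Loss}(S_4)/2)^{1/2}$ in total variation. ∎

In Le Cam's terminology [12], the fourth-order summary is asymptotically equivalent to the record over the whole of $\Theta_d$.

### 3.2 A corrected mean-field likelihood

We expand a likelihood *ratio* between two nearby parameters $\theta,\theta'$. With $\Lambda=\Lambda(\theta)$, put

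$$u_i(x)=\frac{\mu_i+(\alpha x)_i}{\Lambda_i}-1,\qquad u_i'(x)=\frac{\mu'_i+(\alpha'x)_i}{\Lambda_i}-1,\qquad v_i=u_i-u_i'.$$

Let $p$ be the Taylor polynomial of $\log(1+u)$ of degree $m-1$. The derivative of $\log(1+u)-p(u)$ is $(-u)^{m-1}/(1+u)$. This gives the exact decomposition

$$\ell_\theta(I)-\ell_{\theta'}(I)=P_{\theta,\theta'}[S_m(I)]+F_{\theta,\theta'}(I).\tag{2}$$

The first term is a linear form in the statistics:

$$P_{\theta,\theta'}[S_m(I)]=\sum_i\int_I\big(p(u_i)-p(u_i')\big)\,dN^i+\sum_i\Lambda_i\int_I\Big(\int_{u_i'}^{u_i}(-s)^{m-1}ds-v_i\Big)dt .$$

With $M$ compensated under $\theta$, the remainder is

$$F_{\theta,\theta'}(I)=\sum_i\int_IH_i\,dM^i+\int_IV\,dt,$$

where

$$H_i=\int_{u_i'}^{u_i}\frac{(-s)^{m-1}}{1+s}\,ds,\qquad V=\sum_i\Lambda_i\int_{u_i'}^{u_i}\frac{(-s)^{m-1}(u_i-s)}{1+s}\,ds .$$

Typically $u_i$ is of order $d^{-1/2}$, so one expects $F$ to have variance at most of order $Tr^2d^{1-m}$. A preliminary estimator achieves $r^2\approx d^2/T$, which explains the rate in Theorem 1.

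A variance bound does not control a posterior, however, because rare parameter values could dominate its normalization. We need exponential moments. Set

$$(L,r_*)=\begin{cases}(L_0,\ r_0)&\text{if }T\le d^8,\\ (L_0T^{1/(16m)},\ T^{-1/4})&\text{if }T>d^8.\end{cases}$$

The constants $L_0$ (large), $r_0$ (small) and $K$ (large) are chosen in this order. A state $x$ is *regular* if $|x|\le L\sqrt d$. Let $\mathcal G$ be the event that $X$ is regular throughout $[-t_0,T]$. This event depends on the record only.

Adding independent noise to a summary can only increase the loss. To prove Theorem 1 we therefore add to (1) a further uniform noise of level $d^{-m}$. The word "noisy" below refers to the result. The next three lemmas are proved in Appendices A, B and C.

**Lemma 1.** *For every $k$ and every $T\ge1$, $\ \mathbb P_\theta(\mathcal G^c)\le C_k(d+T)^{-k}$.*

**Lemma 2.** *Let $T\ge Kd^2$ and $I\in\{I_1,I_4\}$. There is an estimator $\hat\theta$, computed from the noisy $S_2(I)$ and taking finitely many values in $\Theta_d$, such that*

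$$\mathbb E_\theta\,r(\theta,\hat\theta)^2\le Cd^2/T,\qquad \mathbb P_\theta\big(r(\theta,\hat\theta)>r_*\big)\le C_kT^{-k}\quad\text{for every }k.$$

*For $I=I_4$ it also satisfies*

$$\sum_{\theta':\,r(\theta,\theta')\le r_*}\ \sup_{x\text{ regular}}\mathbb P_\theta\big(\hat\theta=\theta'\mid X_{T/2}=x\big)\le1+e^{-cT}.\tag{3}$$

**Lemma 3.** *There is a constant $K_0$ with the following property. Let $T\ge1$, let $I\subset[0,T]$ be an interval, and suppose $r=r(\theta,\theta')\le r_*$. Start the process with parameter $\theta$ from a regular state $x$, at least $K_0\log(d+|x|)$ time units before $I$. Let $\mathcal G'$ be the event that it stays regular until the end of $I$. Then $F=F_{\theta,\theta'}(I)$ satisfies*

$$\mathbb E\big[e^{\pm2(F-\mathbb EF)}\mathbf 1_{\mathcal G'}\big]\le\exp\big(CTr^2d^{1-m}\big).$$

**Proof of Theorem 1.**

*The approximate likelihood.* Let $\mathcal T_1,\mathcal T_2$ be the two halves of $[0,T]$. Let $\theta'_1$ be the estimator of Lemma 2 computed on $I_4$, and $\theta'_2$ the one computed on $I_1$.

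For deterministic $\theta'$, let $\bar F_k(\theta,\theta')$ be the mean of $F_{\theta,\theta'}(\mathcal T_k)$ under $\theta$. In this definition the process is started empty, at time $-t_0$ if $k=1$ and at time $T/4$ if $k=2$.

Call $\theta$ *admissible* if it lies within $r_*$ of both estimators. With a large constant $C_1$, put

$$\mathrm{pen}(\theta)=C_1Td^{1-m}\sum_{k=1,2}r(\theta,\theta_k')^2 .$$

For admissible $\theta$ define

$$\tilde\ell(\theta)=\ell_\theta([-t_0,0])+\sum_{k=1,2}\Big(P_{\theta,\theta_k'}[\text{noisy }S_m(\mathcal T_k)]+\bar F_k(\theta,\theta_k')\Big)-\mathrm{pen}(\theta),\tag{4}$$

and set $\tilde\ell=-\infty$ elsewhere. This function depends only on the summary.

By (2), the full log-likelihood of an admissible $\theta$ equals $\tilde\ell+R$ plus a term independent of $\theta$, where

$$R=\sum_k\big(F_{\theta,\theta'_k}(\mathcal T_k)-\bar F_k(\theta,\theta_k')+e_k\big)+\mathrm{pen},$$

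and $e_k$ is the error due to the noise.

The coefficients of the affine functions $u_i,u_i'$ have $\ell^1$ norm at most $C$. Those of the $v_i$ have total $\ell^1$ norm at most $Cdr$, by (C1) below. Every polynomial in $P_{\theta,\theta'}$ has a factor $v_i$, so the coefficients of $P_{\theta,\theta'}$ also have $\ell^1$ norm at most $Cdr$. Hence, with $r=r(\theta,\theta_k')$,

$$|e_k|\le Cd^{1-m}\sqrt T\,r\le Cd^{1-m}(1+Tr^2).$$

*Exponential moments.* Let $\mathcal E$ be the event that $\mathcal G$ holds and the true parameter is admissible. We claim that

$$\mathbb E[e^{-R}\mathbf 1_{\mathcal E}]\le1+Cd^{1-m},\qquad \mathbb E[e^{R-2\,\mathrm{pen}}\mathbf 1_{\mathcal E}]\le1+Cd^{1-m}.\tag{5}$$

Fix $\theta$, insert the bound on $e_k$, and separate the two halves by the Cauchy–Schwarz inequality. For large $C_1$, the penalty absorbs the term $CTr^2d^{1-m}$ from $e_k$ and the right-hand side of Lemma 3.

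For the first half, apply Lemma 3 from time $-t_0$ to each fixed value of $\theta_1'$. The random variable in that lemma is determined at time $T/2$, and vanishes unless $X_{T/2}$ is regular. By the Markov property and (3), summing over the values of $\theta_1'$ costs a factor of at most $1+e^{-cT}$.

For the second half, condition on the past at time $T/4$ and on the noise of the first quarter. This fixes $\theta_2'$, and Lemma 3 applies from $x=X_{T/4}$. The conditional mean of $F$ differs from $\bar F_2$ by at most $T^Ce^{-cT}$, by the coupling (A3). This proves (5).

*Comparison of the posteriors.* Fix a prior $\pi$. Let $\nu_0\propto e^{\tilde\ell}\pi$, with $\nu_0=\pi$ if the normalization vanishes. Write $\Pi$ for the exact posterior and $\langle\cdot\rangle$ for averages under it. On $\mathcal E$,

$$\log\frac{d\Pi}{d\nu_0}(\theta)=R(\theta)+\log\langle e^{-R}\mathbf 1_{\rm admissible}\rangle .$$

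Since $\mathcal G$ depends only on the record,

$$\mathbb E\big[\mathbf 1_{\mathcal G}\langle e^{-R}\mathbf 1_{\rm admissible}\rangle\big]=\mathbb E[e^{-R}\mathbf 1_{\mathcal E}].$$

Apply $\log z\le z-1$ to this posterior average and to $e^{R-2\,\mathrm{pen}}$. By (5) and Lemmas 1 and 2,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\log\frac{d\Pi}{d\nu_0}(\theta)\Big]\le2\,\mathbb E\,\mathrm{pen}+Cd^{1-m}+2\,\mathbb P(\mathcal E^c)\le Cd^{3-m}.$$

Now put $\nu=(1-T^{-m})\nu_0+T^{-m}\pi$. On $\mathcal E$, replacing $\nu_0$ by $\nu$ costs at most $2T^{-m}$. On $\mathcal E^c$ we use

$$\log\frac{d\Pi}{d\nu}\le m\log T+2\sup_\theta|\ell_\theta([-t_0,T])|.$$

If $n$ is the total number of events, the supremum is at most $C(dT+n^2)$, whose $L^2$ norm is at most $T^C$. Since $\mathbb P(\mathcal E^c)\le C_kT^{-k}$ for every $k$, this event contributes $O(T^{-m})$.

Thus $\mathbb E\,\mathrm{KL}(\Pi\|\nu)\le Cd^{3-m}$. Among all measures determined by the summary, the conditional law of $\theta$ minimizes this quantity. ∎

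### 3.3 Validity conditions

The range $T\ge Kd^2$ is the natural one for unstructured networks. The couplings have size $1/d$ and their statistical error has size $T^{-1/2}$. Moreover, when $T\ll d^2$ the record has fewer events than the array $J$ has entries, so $S_3$ compresses nothing.

For weak couplings, short records are covered as well.

**Proposition.** *There is $A_0>0$ such that, if $A\le A_0$ and $\eta=0$, then $\mathrm{Loss}(S_m)\le C\min(T,d^2)\,d^{1-m}$ for all $T\ge1$.*

*Proof.* Only $T\le Kd^2$ remains. On both halves take $\theta'=(\Lambda(\theta),0)$. Its log-likelihood depends only on $\theta$ and the counts, so it can be included in (4).

Here $r=|\alpha|\le A$. The proof of Lemma 3 applies with $u'=0$, and its constants are uniform for $A\le1$. So the lemma holds once $A\le r_0$. Repeat the preceding proof, starting both halves from time $-t_0$ and using the mixture weight $d^{-m}$. The penalty is at most $CTd^{1-m}$. ∎

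## 4 Size of the statistics and optimality

### 4.1 A lower bound for all polynomial statistics

One might hope to do better with a different choice of moments, for instance a projection of moments of high order. A *polynomial statistic of degree $n$ and size $D$* is any

$$S(I)=\int_I\varphi_0(X)\,dt+\sum_{i=1}^d\int_I\varphi_i(X)\,dN^i,$$

where the maps $\varphi_i:\mathbb R^d\to\mathbb R^D$ are polynomials of degree at most $n$ with arbitrary fixed coefficients.

**Theorem 2.** *Fix $m\ge2$ and $n$. There is $c>0$ such that the following holds for all large $d$. For every precision $\eta>0$ and every polynomial statistic $S$ of degree $n$ and size*

$$D\le\tfrac12\lfloor d/(m+1)\rfloor^{m+1},$$

*one has*

$$\liminf_{T\to\infty}\mathrm{Loss}(S)\ge c\,d^{\,3-m}.$$

The proof is in Appendix D. The theorem applies to $S_m$ itself, so Theorem 1 is sharp.

Together, the two theorems show that the best loss on long records is a staircase function of the size. At fine enough precision and fixed degree $n\ge m$, it has order $d^{3-m}$ throughout the range $Cd^m\le D\le cd^{m+1}$. In particular, a vanishing loss requires $D\ge cd^4$.

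### 4.2 Contrast function (CF) and mean field (MF)

For $0<\eta\le d^{-m}$ and long records, the orders of magnitude are:

| Order | Statistics in [5] | Size | Loss in nats |
|---|---|---|---|
| 2 | CF: $h,k,J'$ | $d^2$ | $d$ |
| 3 | MF: $h,k,J$ | $d^3$ | $1$ |
| 4 | $h,k,J,Q$ | $d^4$ | $1/d$ |

This gives an information-theoretic answer to the question in [5] about the relation between CF and MF. The extra factor $d$ in storage reduces the loss by a factor $d$, and no processing of the CF statistics can recover the difference.

It also locates the origin of the time $T^\star$ in [5]. The deterioration at large $T$ belongs to the closed-form estimator, since the statistics retain all but $O(1)$ nats however long the record is. In (4), the truncation bias is removed by the terms $\bar F_k$, which need no further access to the events.

## 5 Conclusion and prospects

For dense Hawkes networks, each additional order of the mean-field expansion divides the information loss by $d$, and no polynomial statistic of comparable size does essentially better. Three orders give the posterior up to bounded relative entropy. Four give it up to a vanishing error, for every prior at once.

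Several points remain open.

- We have treated a single exponential kernel and accumulated the statistics on four separate intervals. We expect that both restrictions can be removed.
- The correction $\bar F_k$ is an expectation under the model, so (4) is not a closed formula. We make no claim about its cost of evaluation.
- Theorem 2 concerns long records and statistics chosen in advance. It does not cover adaptive summaries such as the maximum likelihood estimator.
- A loss of order one does not exclude asymptotic equivalence in Le Cam's weaker sense. It would be interesting to decide whether $S_3$ already has that property.

## Appendix A. Fluctuations of the intensity

We use the martingale Rosenthal inequality [14]: for predictable $\psi$ and $k\ge2$,

$$\mathbb E\Big|\sum_j\int\psi_j\,dM^j\Big|^k\le C_k\,\mathbb E\Big(\int\sum_j\lambda^j\psi_j^2\,dt\Big)^{k/2}+C_k\,\mathbb E\int\sum_j\lambda^j|\psi_j|^k\,dt .$$

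**1. Moments.** By (DC) and (SC), $(\alpha^k)_{ij}\le A\rho^{k-1}/d$. Hence $B_t=e^{-t(\mathbb I-\alpha)}$ satisfies

$$0\le(B_t-e^{-t}\mathbb I)_{ij}\le Ce^{-ct}/d.\tag{A1}$$

Its operator norms on $\ell^1$ and $\ell^2$ are therefore at most $Ce^{-ct}$. The process started from $x$ at time zero obeys

$$X_t=\Lambda+B_t(x-\Lambda)+\int_0^tB_{t-s}\,dM_s .$$

Put $w(x)=1+|x|_1/d$, so that every intensity is at most $Cw$. For every vector $a$,

$$\|w(X_t)\|_k\le C\big(1+e^{-ct}w(x)\big),\qquad \|a\cdot(X_t-\mathbb E_xX_t)\|_k\le C|a|\big(1+e^{-ct}w(x)\big).\tag{A2}$$

Indeed, the first bound for $k=1$ follows from the formula for the mean. By Rosenthal's inequality, the first bound at order $k$ gives the second at order $2k$. Taking $a=(1/d,\dots,1/d)$ then gives the first at order $2k$.

**2. Coupling.** By the cluster representation [15], the process started from $x+y$ is the sum of the process started from $x$ and an independent process $Y^y$. The latter starts from $y$ and has $\mu=0$. Each of its intensities is at most $A|Y^y|_1/d$, and the same induction gives

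$$\big\|\,|Y^y_t|_1\big\|_k\le Ce^{-ct}(1+|y|_1).\tag{A3}$$

For $y=e_j$, (A1) bounds the mean of $a\cdot Y_t^{e_j}$, and its variance is at most $Ce^{-ct}|a|^2/d$. Therefore

$$\|a\cdot Y_t^{e_j}\|_2\le Ce^{-ct}\big(|a_j|+|a|/\sqrt d\big).\tag{A4}$$

**3. Proof of Lemma 1.** From the empty start,

$$|X_t|^2=\sum_j\int^te^{-2(t-s)}(2X^j_{s-}+1)\,dN^j_s .$$

The martingale part is $O_\bullet(\sqrt d)$. The compensator is at most $Cd\int^t e^{-2(t-s)}w(X_s)^2ds$, and $w(X_s)\le C+O_\bullet(d^{-1/2})$ by (A2). Thus

$$|X_t|^2/d\le C+O_\bullet(d^{-1/2}).$$

Since $X_t\le eX_{\lceil t\rceil}$ coordinatewise, it suffices to control integer times. For large $L_0$, Markov's inequality at a high order and a union bound prove the lemma in both ranges of $T$. ∎

## Appendix B. The preliminary estimator

We prove Lemma 2. An event is called *negligible* if its probability is $O(T^{-k})$ for every $k$. Recall that $d\le\sqrt T$.

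**1. Definition.** Let $\tau=T/4$, and let $\bar X$ be the time average of $X$ on $I$. From the noisy statistics compute

$$\hat\Lambda=\frac{N(I)}\tau,\qquad \hat G=\int_I(X-\bar X)(X-\bar X)^\top dt,\qquad \hat\alpha=\Big(\int_IdN\,(X-\bar X)^\top\Big)\hat G^{-1}.$$

Take $\hat\alpha=0$ if $\hat G$ is singular. Fix a maximal $d/\sqrt T$-separated subset of $(\Theta_d,r)$, and let $\hat\theta$ be its nearest point to $(\hat\Lambda,\hat\alpha)$.

**2. Reduction to martingales.** Put $\tilde X=X-\Lambda$ and

$$Z=\int_IdM\,\tilde X^\top,\qquad G=\int_I\tilde X\tilde X^\top dt,\qquad W=|Z|+\sqrt d\,|M(I)|.$$

Rosenthal's inequality, applied to each entry, gives $W=O_\bullet(d\sqrt T)$. Integrating $dX=-(\mathbb I-\alpha)\tilde X\,dt+dM$ gives

$$\tau|\bar X-\Lambda|+|N(I)-\tau\Lambda|\le C|M(I)|+O_\bullet(\sqrt d).$$

The noise on each entry is at most $2d^{-2}\sqrt T$. Consequently, when $\hat G$ is invertible,

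$$\hat G=G+O_\bullet(\sqrt T),\qquad(\hat\alpha-\alpha)\hat G=Z+O_\bullet(\sqrt T).$$

The first of these identities holds in any case. Itô's formula gives

$$(\mathbb I-\alpha)G+G(\mathbb I-\alpha)^\top=\operatorname{diag}N(I)+Z+Z^\top+O_\bullet(d).$$

Evaluating at a unit eigenvector for the smallest eigenvalue of $G$, we get

$$2(1+A)\lambda_{\min}(G)\ge\tau\mu_--2W-O_\bullet(\sqrt{dT}).$$

So, outside a negligible event, if $W/T$ is small then $\hat G$ has an inverse of operator norm at most $C/T$, and

$$r(\theta,\hat\theta)\le CW/T+d/\sqrt T+O_\bullet(T^{-1/2}).\tag{B1}$$

**3. Size of $W$.** If $T>d^8$, then $W=O_\bullet(T^{5/8})$. Hence $W\le T^{11/16}$ outside a negligible event.

If $T\le d^8$, apply Itô's formula to $|Z|^2$ and $|M(I)|^2$. Writing $Z_t$ for the running integral,

$$|Z|^2=\sum_i\int_I|\tilde X|^2dN^i+2\sum_i\int_I(Z_{t-}\tilde X_{t-})_i\,dM^i,\qquad |M(I)|^2=|N(I)|_1+O_\bullet(\sqrt d\,T).$$

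Since $|Z_t\tilde X_t|=O_\bullet(d^{3/2}\sqrt T)$, the martingale in the first identity is $O_\bullet(d^{3/2}T)$. Outside a negligible event, $|N(I)|_1\le CdT$, and $|\tilde X|^2\le Cd$ by Lemma 1. Thus $W\le Cd\sqrt T\le CT/\sqrt K$ outside a negligible event.

In both cases (B1) is at most $r_*$ outside a negligible event, provided $K$ is large. The mean square bound follows from (B1), since $\Theta_d$ has diameter at most $Cd$.

**4. Proof of (3).** Couple the processes started at time $T/2$ from a regular state $x$ and from $0$. By (A2) and (A3), their statistics $S_2(I_4)$ differ by at most $T^Ce^{-cT}$ in expected $\ell^1$ norm.

Shifting the added uniform noise by a vector $z$ changes its law by at most $d^m|z|_1/\sqrt T$ in total variation. The two laws of $\hat\theta$ are therefore within $e^{-c'T}$ of each other, for some $c'>0$.

By a volume comparison, the number of net points within $r_*$ of $\theta$ is at most $(1+2\sqrt T/d)^{d^2+d}$. This is at most $e^{c'T/2}$ when $T\ge Kd^2$ and $K$ is large. Summing over these points proves (3). ∎

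## Appendix C. The remainder of the expansion

We prove Lemma 3. We bound the quadratic variation of $F$ by the integral of an explicit function $\Gamma$. We then show that this integral controls its own quadratic variation, with a small constant.

**1. Envelopes.** Write $v_i(x)=\bar v_i+\delta_i\cdot(x-\Lambda)$, where

$$\delta_{ij}=\frac{\alpha_{ij}-\alpha'_{ij}}{\Lambda_i},\qquad \bar v_i=\frac{[(\mathbb I-\alpha')(\Lambda-\Lambda')]_i}{\Lambda_i}.$$

Put $r_i^2=\bar v_i^2+|\delta_i|^2$. Since $r\le1$,

$$\sum_ir_i^2\le Cr^2,\qquad r_i\le C/\sqrt d,\qquad|\delta_{ij}|\le C/d.\tag{C1}$$

Define the following functions of the state, with $u=(u_i)_{i\le d}$:

$$z=w+|u|,\qquad a_i=|u_i|+|v_i|+\frac z{\sqrt d},\qquad b_i=|v_i|+r_iz,\qquad \Gamma=w\sum_ia_i^{2m-2}b_i^2 .$$

At every state, $b_i\le Ca_i\le Cw$. At regular states,

$$w\le CL,\qquad\sum_ib_i^2\le CL^2r^2d.\tag{C2}$$

These envelopes are stable under the dynamics:

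$$\|f(X_t)\|_k\le Cf(x)\qquad\text{for }f\in\{w,z,a_i,b_i\},\ t\ge0.\tag{C3}$$

To see this, note that $\alpha$ commutes with $B_t$. So (A1) gives

$$|\mathbb E_xu_i(X_t)|\le C\big(|u_i(x)|+|u(x)|/\sqrt d\big).$$

Next, the vector

$$(B_t-e^{-t}\mathbb I)(x-\Lambda)=\int_0^te^{-(t-s)}B_s\,\alpha(x-\Lambda)\,ds$$

has norm at most $C|u(x)|$. Hence $|\mathbb E_xv_i(X_t)|\le Cb_i(x)$. By (A2), the fluctuations of $u_i$ and $v_i$ have $L^k$ norms at most $Cw(x)/\sqrt d$ and $Cr_iw(x)$. Minkowski's inequality now gives (C3).

**2. Effect of one event.** Adding a vector $y\ge0$ to the state changes $w$, $u_i$, $u_i'$ and $a_i$ by at most $C|y|_1/d$. It changes $b_i$ by at most

$$C\Big(\sum_l|\delta_{il}|y_l+r_i|y|_1/\sqrt d\Big).$$

Along the segment from $x$ to $x+y$, each of $w,a_i,b_i$ therefore grows by a factor of at most $C(1+|y|_1)$.

Both $1+u_i$ and $1+u_i'$ are bounded below by a positive constant. It follows that $|H_i|\le Ca_i^{m-1}|v_i|$. The same bound holds for the derivatives of the $i$-th term of $V$ with respect to $u_i$ and $u_i'$.

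Let $\bar\delta_{ij}=|\delta_{ij}|+r_i/\sqrt d$. By (C1), $|\bar\delta|\le Cr$ and $\bar\delta_{ij}\le C/d$. Apply the preceding bounds at the state $X_t$ with the independent increment $y=Y_t^{e_j}$. By (A3), (A4), (C3) and Hölder's inequality,

$$|\mathbb E_{x+e_j}V(X_t)-\mathbb E_xV(X_t)|\le Ce^{-ct}\,\frac1d\sum_ia_i^{m-1}b_i,\tag{C4}$$

$$|\mathbb E_{x+e_j}\Gamma(X_t)-\mathbb E_x\Gamma(X_t)|\le Ce^{-ct}\,w\Big(\frac1d\sum_ia_i^{2m-3}b_i^2+\sum_ia_i^{2m-2}b_i\,\bar\delta_{ij}\Big).\tag{C5}$$

The right-hand sides are evaluated at $x$. In (C5), the variation of the factor $w$ was absorbed using $a_i\le Cw$.

**3. Quadratic variations.** All time integrals now run from the starting time to the end of $I$. Let

$$\omega(t)=e^{-\gamma\operatorname{dist}(t,I)},\qquad U=\int\omega(t)\,\Gamma(X_t)\,dt,$$

where $\gamma$ is half the rate in (C4) and (C5). Then $\mathbf 1_I\le\omega\le1$, and $\omega(t)\le\omega(s)e^{\gamma(t-s)}$ for $t\ge s$.

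By the Markov property, a functional $\int\phi(t)f(X_t)\,dt$ equals its mean plus $\sum_j\int\psi_j\,dM^j$, where

$$\psi_j(s)=\int_{t>s}\phi(t)\big(\mathbb E_{x+e_j}f(X_{t-s})-\mathbb E_xf(X_{t-s})\big)\,dt\ \Big|_{x=X_{s-}}.$$

Let $\psi^F$ and $\psi^U$ be the integrands for $F$ and $U$. The former includes the term $H_j\mathbf 1_I$.

By (C4), the Cauchy–Schwarz inequality and $\lambda^j\le Cw$,

$$\sum_j\lambda^j(\psi^F_j)^2\le C\omega\Gamma.\tag{C6}$$

At regular states, $|\psi_j^F|\le CL^m\min(1,r\sqrt d)$. By the choice of $(L,r_*)$, this is bounded by a constant in both ranges of $T$.

By (C5),

$$\sum_j\lambda^j(\psi_j^U)^2\le C\omega w^3\Big[\frac1d\Big(\sum_ia_i^{2m-3}b_i^2\Big)^2+r^2\sum_ia_i^{4m-4}b_i^2\Big].$$

The Cauchy–Schwarz inequality bounds the right-hand side by

$$C\omega w^2\,\Gamma\Big[\frac1d\sum_ia_i^{2m-4}b_i^2+r^2\max_ia_i^{2m-2}\Big].$$

Using (C2) and $m\ge2$, we obtain at regular states

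$$\sum_j\lambda^j(\psi_j^U)^2\le CL^{2m}r^2\,\omega\Gamma,\qquad|\psi_j^U|\le CL^{2m}r.\tag{C7}$$

The quantity $L^{2m}r$ is as small as we wish. It is at most $L_0^{2m}r_0$ if $T\le d^8$, and at most $L_0^{2m}T^{-1/8}$ otherwise.

**4. Exponential moments.** Suppose that $\Xi=\sum_j\int\psi_j\,dM^j$ and that $|\psi_j|\le B$ on $\mathcal G'$. The variable

$$\exp\Big(2\Xi-\int\sum_j\lambda^j\big(e^{2\psi_j}-1-2\psi_j\big)dt\Big)$$

has mean at most one. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E[e^{\Xi}\mathbf 1_{\mathcal G'}]\le\mathbb E\Big[\exp\Big(C_B\int\sum_j\lambda^j\psi_j^2\,dt\Big)\mathbf 1_{\mathcal G'}\Big]^{1/2}.\tag{C8}$$

By (C6) and (C8), there is a constant $\kappa$ such that

$$\mathbb E\big[e^{\pm2(F-\mathbb EF)}\mathbf 1_{\mathcal G'}\big]\le\Phi^{1/2},\qquad \Phi:=\mathbb E[e^{\kappa U}\mathbf 1_{\mathcal G'}].$$

Here $\Phi$ is finite, because $\Gamma$ is bounded on regular states. Now apply (C8) to $\kappa(U-\mathbb EU)$. By (C7), and since $L^{2m}r$ is small,

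$$\Phi\le e^{\kappa\mathbb EU}\,\Phi^{1/2}.$$

Hence $\Phi^{1/2}\le e^{\kappa\mathbb EU}$.

**5. The mean of $U$.** Once a time $C\log(d+|x|)$ has elapsed from the start, $|\mathbb E_xX_t-\Lambda|\le1$. Then (A2) gives

$$z=O_\bullet(1),\qquad a_i=O_\bullet(d^{-1/2}),\qquad b_i=O_\bullet(r_i).$$

So $\mathbb E\Gamma(X_t)\le Cr^2d^{1-m}$ at these times.

At earlier times, (C3) gives $\mathbb E\Gamma(X_t)\le Cr^2(d+|x|)^C$. The integral of $\omega$ over those times is at most $C(d+|x|)^{-\gamma(K_0-C)}$. For large $K_0$ we conclude that $\mathbb EU\le CTr^2d^{1-m}$. ∎

## Appendix D. Proof of the lower bound

We may assume $n\ge m$. Constants may now depend on $n$.

**1. The limit of long records.** Fix $d$ and an interior point $\theta$ of $\Theta_d$. In this appendix $\mathbb E_\theta$ refers to the stationary law. Equip vector fields $\phi=(\phi_i(x))_{i\le d}$ with the norm

$$\|\phi\|_\theta^2=\sum_i\mathbb E_\theta[\lambda^i\phi_i^2].$$

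The generator $\mathcal Af=-x\cdot\nabla f+\sum_i\lambda^i\Delta_if$ preserves the polynomials of any given maximal degree. By Appendix A, their expectations converge to the stationary values. The convergence is exponential, since the space is finite dimensional. So there is a polynomial $\chi:\mathbb R^d\to\mathbb R^D$ with

$$-\mathcal A\chi=f-\mathbb E_\theta f,\qquad f=\varphi_0+\sum_i\lambda^i\varphi_i .$$

It follows that

$$S(I)=|I|\,\mathbb E_\theta f+\sum_i\int_I(\varphi_i+\Delta_i\chi)\,dM^i+O_{\mathbb P}(1).$$

Let $\mathcal V_\theta$ be the span of the $D$ coordinates of the field $(\varphi_i+\Delta_i\chi)_i$.

Perturb the intensity vector by $\zeta(x-\Lambda)/\sqrt T$, where $\zeta$ is a $d\times d$ matrix. The score in the direction $\zeta_{ij}$ corresponds to the field $s^{ij}$ whose only nonzero component is the $i$-th one, equal to $(x_j-\Lambda_j)/\lambda^i$.

Let $\mathcal I$ be the Gram matrix of the fields $s^{ij}$, and $\mathcal I_S$ that of their projections on $\mathcal V_\theta$. By (A2), $\mathcal I$ has operator norm at most $C$.

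Give $\zeta$ a fixed prior with finite support. For large $T$ this defines a prior on $\Theta_d$. By local asymptotic normality [2, 7], the information about $\zeta$ in the record converges to that in a Gaussian shift experiment with Fisher matrix $\mathcal I$.

Next consider the four statistics $S(I_k)$, centered and divided by $\sqrt T$. The martingale central limit theorem and Le Cam's third lemma [12] show that they converge in law to a Gaussian shift with total Fisher matrix $\mathcal I_S$. This also holds conditionally on $N_{\rm in}$, whose law converges in total variation to one that does not depend on $\zeta$.

Convolution with the density of the noise upgrades weak convergence to convergence in total variation. The information in $\widehat S$ thus converges to at most that in the second Gaussian experiment.

Finally let the finite prior approach the standard Gaussian law in quadratic Wasserstein distance. Mutual information in a Gaussian shift is continuous under this limit. We obtain

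$$\liminf_{T\to\infty}\mathrm{Loss}(S)\ge\frac12\log\frac{\det(\mathbb I+\mathcal I)}{\det(\mathbb I+\mathcal I_S)}\ge c\operatorname{tr}(\mathcal I-\mathcal I_S)=c\sum_{i,j}\operatorname{dist}_\theta(s^{ij},\mathcal V_\theta)^2.\tag{D1}$$

It remains to find one $\theta$ for which the last sum is large. Both the norm and the space $\mathcal V_\theta$ depend on $\theta$. The next two steps remove these dependences.

**2. Comparison with independent nodes.** Fix $\Lambda_0\in(\mu_-,\mu_+)$ and a small $\epsilon>0$. Consider the networks with

$$\alpha_{ij}\in\{\epsilon/d,\,2\epsilon/d\},\qquad \mu_i=\Lambda_0\Big(1-\sum_j\alpha_{ij}\Big).$$

They are interior points of $\Theta_d$, and all their rates equal $\Lambda_0$. Put $\tilde x=x-\Lambda$. Let $\mathbb E_0$ be the stationary law for $\alpha=0$ and $\mu_i=\Lambda_0$, which is a product measure. We claim that, for small $\epsilon$ independent of $d$,

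$$\mathbb E_0f^2\le2\,\mathbb E_\theta f^2\qquad\text{for every polynomial }f\text{ of degree at most }n.\tag{D2}$$

Work with polynomials of degree at most $2n$, with norms taken under $\mathbb E_0$. They satisfy

$$\sum_i\|\Delta_if\|_2^2\asymp\operatorname{Var}_0f,\qquad\|f\|_4\le C\|f\|_2.\tag{D3}$$

In one variable, the first relation is an equivalence of norms in finite dimension. It extends to $d$ variables because each product of orthogonal polynomials involves at most $2n$ of them.

The second relation is hypercontractivity, obtained by the usual tensorization (see [16]). In one variable, finite dimensionality gives a constant $B$ with $\mathbb E_0(a+g)^4\le(a^2+B^2\|g\|_2^2)^2$ for constant $a$ and centered $g$. Minkowski's inequality tensorizes this bound, with final constant $B^{2n}$.

Write $\mathcal A=\mathcal A_0+\mathcal K$, where $\mathcal Kf=\sum_i(\alpha\tilde x)_i\Delta_if$. By (D3),

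$$\|\mathcal Kf\|_2\le\sum_i\|(\alpha\tilde x)_i\|_4\,\|\Delta_if\|_4\le C|\alpha|\,\|f\|_2\le C\epsilon\|f\|_2 .$$

Moreover,

$$-\mathbb E_0[f\mathcal A_0f]=\frac{\Lambda_0}2\sum_i\|\Delta_if\|_2^2\ge c\operatorname{Var}_0f .$$

Hence $\mathcal A_0g=f-\mathbb E_0f$ has a polynomial solution in the same space, with $\|g\|_2\le C\|f\|_2$. Since $\mathbb E_\theta\mathcal Ag=0$,

$$\mathbb E_\theta f-\mathbb E_0f=-\mathbb E_\theta\,\mathcal Kg .$$

Let $\beta$ be the norm of the linear functional $\mathbb E_\theta-\mathbb E_0$ on this finite-dimensional space. The last identity gives $\beta\le C\epsilon(1+\beta)$, so $\beta\le2C\epsilon$. Applying the functional to $f^2$ and using (D3) proves (D2).

**3. A discrete curl.** Choose disjoint groups of nodes $U_0,\dots,U_m$, each of size $q=\lfloor d/(m+1)\rfloor$. For a polynomial field $\phi$ of degree at most $n$, define $\mathcal C\phi\in\mathbb R^{q^{m+1}}$ by

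$$(\mathcal C\phi)_{i,j_1,\dots,j_m}=\mathbb E_0\big[\Delta_{j_2}\cdots\Delta_{j_m}(\Delta_{j_1}\phi_i-\Delta_i\phi_{j_1})\big],\qquad i\in U_0,\ j_l\in U_l .$$

Since difference operators commute, $\mathcal C$ vanishes on every field $(\Delta_i\chi)_i$. Therefore $\mathcal W=\mathcal C\mathcal V_\theta$ does not depend on $\theta$, and its dimension is at most $D$.

On polynomials of degree at most $n$ in one variable, the functional $f\mapsto\mathbb E_0\Delta f$ is represented by a centered polynomial $g_*$. For distinct indices it follows that

$$\mathbb E_0[\Delta_{j_1}\cdots\Delta_{j_m}f]=\mathbb E_0\Big[f\prod_lg_*(x_{j_l})\Big].$$

The products attached to different sets of indices are orthogonal. Bessel's inequality, (D2) and $\lambda^i\ge\mu_-$ give

$$|\mathcal C\phi|^2\le C\sum_i\mathbb E_0\phi_i^2\le C\|\phi\|_\theta^2.\tag{D4}$$

**4. Counting dimensions.** Let $\tilde s^{ij}$ be the polynomial field whose only nonzero component is the $i$-th one, equal to

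$$\frac{\tilde x_j}{\Lambda_0}\sum_{k=0}^{m-1}(-u_i)^k .$$

It differs from $s^{ij}$ by $\tilde x_j(-u_i)^m/\lambda^i$. So $\|s^{ij}-\tilde s^{ij}\|_\theta^2\le Cd^{-m}$ by (A2).

Let $i\in U_0$ and $j\in U_1$. Only the term of degree $m$ survives $m$ differences, and therefore

$$t^{ij}:=\mathcal C\tilde s^{ij}=\frac{(-1)^{m-1}(m-1)!}{\Lambda_0^m}\ e_i\otimes e_j\otimes\alpha_i^{(2)}\otimes\cdots\otimes\alpha_i^{(m)}.$$

Here $\alpha_i^{(l)}$ is the restriction of row $i$ of $\alpha$ to $U_l$. By (D4),

$$\sum_{i,j}\operatorname{dist}_\theta(s^{ij},\mathcal V_\theta)^2\ge c\sum_{i\in U_0,\,j\in U_1}\operatorname{dist}(t^{ij},\mathcal W)^2-Cd^{2-m}.\tag{D5}$$

Now draw the entries of $\alpha$ independently, with their two values equally likely. The vectors $\alpha_i^{(l)}$ are independent, and each has second moment matrix at least $(\epsilon/2d)^2\,\mathbb I$. Hence

$$\sum_{i\in U_0,\,j\in U_1}\mathbb E_\alpha\big[t^{ij}(t^{ij})^\top\big]\succeq c\,d^{-2(m-1)}\,\mathbb I .$$

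Taking the trace over the orthogonal complement of the fixed space $\mathcal W$,

$$\mathbb E_\alpha\sum_{i\in U_0,\,j\in U_1}\operatorname{dist}(t^{ij},\mathcal W)^2\ge c\,d^{-2(m-1)}(q^{m+1}-D)\ge c\,d^{3-m}.$$

Some $\alpha$ attains at least this average. For that network and large $d$, (D5) and (D1) prove Theorem 2. ∎
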